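# An equivalence theorem for the gradient stability of stiffly damped Runge–Kutta methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider consistent Runge–Kutta methods with an invertible coefficient matrix and $|R(\infty)|<1$, used with a constant time step. We determine exactly which of them dissipate a modified energy for all semiconvex gradient flows, under a step restriction that is independent of stiffness and dimension. This property is equivalent to a weighted form of the positive definite condition of Shin and Lee. It is also equivalent to the absence of spurious periodic solutions under a restriction of the same kind, and to a uniform dissipation bound for convex, possibly nonsmooth energies. If the quadrature weights are positive, it is equivalent as well to a uniform error estimate for such energies, of order one for the solution and one half for its derivative. Two standard L-stable methods are shown to lie on opposite sides of the criterion.

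*Keywords:* Gradient flow; Runge–Kutta method; Gradient stability; Positive definite condition; Spurious solution; Error estimate

## 1. Introduction

Many models of diffusion and phase separation lead, after discretization in space, to a gradient flow

$$\frac{d\Phi}{dt}=-\operatorname{grad}F(\Phi),\tag{1}$$

where $F:\mathbb R^M\to\mathbb R$ is an energy and the gradient refers to a given inner product $\langle\cdot,\cdot\rangle$. Its solutions obey the dissipation law

$$\frac{d}{dt}F(\Phi)=-\|\operatorname{grad}F(\Phi)\|^2.\tag{2}$$

The energy is *$\lambda$-semiconvex* if $F+\frac\lambda2\|\cdot\|^2$ is convex, where $\lambda\ge0$. Convex problems have $\lambda=0$. For the usual discretizations of the Allen–Cahn and Cahn–Hilliard equations, $\lambda$ is independent of the mesh, although the stiffness is not.

Stuart and Humphries [2] call a method gradient stable if it has a Lyapunov function for all time steps below a threshold that does not depend on the initial value. We ask that the threshold be independent of stiffness and dimension too. A method is *uniformly gradient stable* if there is $\varepsilon>0$ with the following property. For every $M$, every coercive $\lambda$-semiconvex $F$ and every constant step $\Delta t$ with $\lambda\Delta t\le\varepsilon$, there is $F_{\Delta t}:\mathbb R^M\to\mathbb R$ such that

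$$\begin{aligned}
&\text{(i) } F_{\Delta t}\text{ is bounded below,}\\
&\text{(ii) } F_{\Delta t}\text{ is coercive,}\\
&\text{(iii) } F_{\Delta t}(\Phi^{n+1})\le F_{\Delta t}(\Phi^n)\text{ in every step,}\\
&\text{(iv) an infinite numerical solution with constant }F_{\Delta t}\text{ rests at an equilibrium, stages included.}
\end{aligned}\tag{3}$$

Lyapunov functions are known for several one-stage and multistep schemes [2–5]. For Runge–Kutta (RK) methods there are two lines of work. The first uses algebraic stability. It gives energy decay under step restrictions that involve Lipschitz constants [6,7], and local dissipation inequalities for diagonally implicit methods [8]. The second uses the positivity of a matrix built from the Butcher table [1,9–11]. In particular, Shin and Lee [1] proved that a stiffly accurate method decreases every convex energy if its row difference matrix is positive definite, and they gave examples that are not algebraically stable. These conditions are all sufficient ones. To our knowledge, no necessary and sufficient condition for the gradient stability of RK methods has been published.

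We show that the condition of [1] becomes necessary and sufficient when the row differences are allowed to carry weights and to reach into neighboring time steps. The result covers all consistent methods with an invertible coefficient matrix and $|R(\infty)|<1$, where $R$ is the stability function. Each such method falls into one of two classes.

- It satisfies the weighted condition. Then, for small $\lambda\Delta t$ and energies bounded below, its stage equations are solvable and a modified energy $F+O(\Delta t)$ obeys a discrete form of (2).
- It violates the condition. Then it has spurious periodic solutions for smooth coercive energies with arbitrarily small $\lambda\Delta t$.

For positive quadrature weights we also obtain a theorem of Lax type. The first class consists exactly of the methods that satisfy, for all convex energies bounded below, the kind of error estimate without regularity assumptions that is known for the implicit Euler method [12,13].

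Several tools come from elsewhere. The weights are matrix versions of the multipliers of Zames and Falb [14] and Willems and Brockett [15]; Nevanlinna and Odeh [16] brought multipliers to multistep methods. The continuation argument in Section 4 follows an idea of Megretski and Rantzer [17]. The closest converse result that we know is due to Kharitenko and Scherer [18], who showed that the multiplier test is exact for feedback systems with slope-restricted nonlinearities when all dimensions are admitted. Convex interpolation and cycles have been used to analyze optimization algorithms [19,20]. Here the slopes are unbounded, the implicit equations are not assumed to be well posed, and the converse starts only from the absence of cycles.

Section 2 collects the preliminaries. Section 3 introduces the condition and states the equivalence theorem. We prove solvability and energy stability in Section 4, necessity in Section 5, and the error estimate in Section 6. Examples follow in Section 7 and conclusions in Section 8.

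## 2. Preliminaries concerning semiconvex energies and Runge–Kutta methods

### 2.1. Semiconvex energies

Energies are finite valued but need not be differentiable. For a $\lambda$-semiconvex $F$, we write $G\in\partial F(\Phi)$ if

$$F(\Psi)\ge F(\Phi)+\langle G,\Psi-\Phi\rangle-\frac\lambda2\|\Psi-\Phi\|^2\quad\text{for all }\Psi.\tag{4}$$

The set $\partial F(\Phi)$ is nonempty, and it equals $\{\operatorname{grad}F(\Phi)\}$ where $F$ is differentiable. The graph of $\partial F$ is closed. We denote the least norm of an element of $\partial F(\Phi)$ by $\|\partial F(\Phi)\|$.

The Moreau envelopes are $F^\mu(\Phi)=\min_\Psi\{F(\Psi)+\frac1{2\mu}\|\Phi-\Psi\|^2\}$, with $F^0=F$. We use the following standard facts; see [21] for background.

**Lemma 1.** *Let $F\ge0$ be $\lambda$-semiconvex and $\lambda\mu\le1/2$. Then $F^\mu$ is nonnegative, $2\lambda$-semiconvex and nonincreasing in $\mu$, and*

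$$G\in\partial F^\mu(\Phi)\iff G\in\partial F(\Phi-\mu G).\tag{5}$$

*For $\mu>0$, the gradient of $F^\mu$ exists, is $1/\mu$-Lipschitz, and is jointly continuous in $(\mu,\Phi)$.*

### 2.2. Runge–Kutta methods

An $s$-stage method with coefficients $\mathbf A=(a_{ij})$, $\mathbf b=(b_i)$ and $\mathbf c=\mathbf A\mathbf 1$ reads

$$\Phi^n_i=\Phi^n-\Delta t\sum_ja_{ij}G^n_j,\qquad \Phi^{n+1}=\Phi^n-\Delta t\sum_ib_iG^n_i.\tag{6}$$

A *numerical solution* is any finite or infinite sequence, starting at $n=0$, that satisfies (6) with $G^n_i\in\partial F(\Phi^n_i)$. We do not assume uniqueness. A *spurious cycle* is a periodic numerical solution, possibly of period one, in which some $G_i^n$ is nonzero. If the stage equations are uniquely solvable, no $\Phi^n$ of such a cycle is an equilibrium.

**Condition SD** (*Stiffly Damped Condition*)**.** *We have $\mathbf b^T\mathbf 1=1$, the matrix $\mathbf A$ is invertible, and $R(\infty)=1-\mathbf b^T\mathbf A^{-1}\mathbf 1$ satisfies $|R(\infty)|<1$.*

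**Remark 1.** Every consistent stiffly accurate method with invertible $\mathbf A$ satisfies Condition SD, because $R(\infty)=0$. If $|R(\infty)|>1$, stiff quadratic energies produce unbounded solutions, so (3) fails.

Replacing $F$ by $\Delta tF$, we take $\Delta t=1$ in all proofs. We write $\mathbf G^n=(G_1^n,\dots,G_s^n)^T$ and use the product inner product for such vectors. Stages are also indexed by $p=(n,i)$, with $p+k=(n+k,i)$.

A Laurent polynomial in $z$ acts on sequences, with $z$ as the shift $n\mapsto n+1$. Let $\mathbf e_i$ be the unit vectors of $\mathbb R^s$ and set

$$\mathbf K(z)=\mathbf A+\frac{\mathbf 1\mathbf b^T}{z-1},\qquad
\mathbf d^k_{ij}(z)=(\mathbf e_i-z^k\mathbf e_j)^T\mathbf K(z)=\mathbf e_i^T\mathbf A-z^k\mathbf e_j^T\mathbf A+\frac{1-z^k}{z-1}\mathbf b^T.$$

The row vector $\mathbf d^k_{ij}$ is a Laurent polynomial, and (6) gives

$$\Phi_j^{n+k}-\Phi_i^n=(\mathbf d^k_{ij}\mathbf G)^n.\tag{7}$$

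Condition SD allows us to recover the gradients from the stages. Let $X=(X^n_i)_{n\in\mathbb Z}$ be a sequence of at most linear growth in a Hilbert space, and put

$$x^n=\sum_{k\ge0}R(\infty)^k\,\mathbf b^T\mathbf A^{-1}\mathbf X^{n-1-k},\qquad(\mathcal HX)^n=\mathbf A^{-1}(\mathbf 1x^n-\mathbf X^n).$$

Then the values $x^n$, the stages $X$ and the vectors $\mathcal HX$ satisfy (6). Conversely, (6) implies $\Phi^{n+1}=R(\infty)\Phi^n+\sum_i(\mathbf b^T\mathbf A^{-1})_i\Phi^n_i$. Hence every solution of (6) on $\mathbb Z$ of at most linear growth has $G=\mathcal H\Phi$. Since $\mathcal H$ annihilates constants,

$$(\mathcal HX)_p=\sum_qh_{pq}(X_q-X_p),\tag{8}$$

where the real numbers $h_{pq}=h_{p+1,q+1}$ decay exponentially in the time lag between $p$ and $q$.

### 2.3. Local quadratic forms

Let $\operatorname{He}\mathbf B=(\mathbf B+\mathbf B^*)/2$. A *local quadratic form* is an expression
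$$q^n=\sum_{|k|,|l|\le r}\langle\mathbf G^{n+k},\mathbf B_{kl}\mathbf G^{n+l}\rangle$$
with real $s\times s$ matrices $\mathbf B_{kl}$. Its *symbol* is $\operatorname{He}\sum\mathbf B_{kl}z^{l-k}$ on $|z|=1$.

**Lemma 2.** *If the symbol is positive semidefinite, then $q^n\ge Q^{n+1}-Q^n$, where $Q^n$ is a fixed linear combination of inner products of the components of $\mathbf G^{n-r},\dots,\mathbf G^{n+r-1}$.*

**Proof.** By the matrix Fejér–Riesz theorem [22], a positive semidefinite trigonometric matrix polynomial of degree at most $2r$ equals $\mathbf C(z)^*\mathbf C(z)$ for some $\mathbf C(z)=\sum_{|k|\le r}\mathbf C_kz^k$. Thus $q^n-\|\sum_k\mathbf C_k\mathbf G^{n+k}\|^2$, with the complexified norm, is a local quadratic form with symbol zero. Shift each of its terms until the smaller time index is $n-r$. The shifted terms cancel, and the changes caused by the shifts add up to a difference $Q^{n+1}-Q^n$. □

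## 3. Uniformly gradient stable Runge–Kutta methods

A *balanced system of weights* is a family $w^k_{ij}\ge0$, with $1\le i,j\le s$ and $|k|\le r$ for some $r\ge1$, such that

$$\sum_{j,k}w^k_{ij}=\sum_{j,k}w^k_{ji}\quad\text{for every }i.$$

Its *weighted row difference matrix* is

$$\widetilde{\mathbf A}_w(z)=\sum_{i,j,k}w^k_{ij}\,\mathbf e_i\mathbf d^k_{ij}(z).\tag{9}$$

**Condition WPD** (*Weighted Positive Definiteness*)**.** *There is a balanced system of weights for which $\operatorname{He}\widetilde{\mathbf A}_w(z)$ is positive definite on $|z|=1$.*

**Remark 2.** For a stiffly accurate method, take $w^0_{i,i-1}=1$ for $i\ge2$, $w^{-1}_{1s}=1$, and all other weights zero. Then $\widetilde{\mathbf A}_w$ is constant and equals the row difference matrix of [1]. Condition PD of that paper is this one choice of weights.

**Theorem 3** (*Equivalence*)**.** *For an RK method satisfying Condition SD, the following statements are equivalent. Each refers to all dimensions $M$ and all numerical solutions with a constant step, and the constants depend only on the method.*

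(a) *The method is uniformly gradient stable.*

(b) *There is $\varepsilon>0$ such that no coercive $\lambda$-semiconvex $F\in C^\infty$ has a spurious cycle when $\lambda\Delta t\le\varepsilon$.*

(c) *For every convex, possibly nonsmooth $F$ that is bounded below, and every $\Delta t>0$,*

$$\Delta t\sum_n\|\mathbf G^n\|^2\le C\left(F(\Phi^0)-\inf F\right).\tag{10}$$

(d) *The method satisfies Condition WPD.*

*If all $b_i>0$, they are also equivalent to the following statement.*

(e) *For $F$ and $\Delta t$ as in (c), the solution $u$ of $-u'\in\partial F(u)$, $u(0)=\Phi^0$, satisfies, with $t^n=n\Delta t$,*

$$\sup_n\|\Phi^n-u(t^n)\|^2+\Delta t^2\sum_{n,i}\Big\|G^n_i+\frac{u(t^{n+1})-u(t^n)}{\Delta t}\Big\|^2\le C\Delta t^2\|\partial F(\Phi^0)\|^2.\tag{11}$$

The implication (a)⇒(b) is immediate, since a nonincreasing function is constant on a cycle. Section 4 shows that (d) implies (a) and (c). Section 5 shows that each of (b), (c) and (e) implies (d). Section 6 proves (d)⇒(e).

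We first derive the basic energy inequality. Write $F^n_i=F(\Phi^n_i)$. For balanced weights,

$$\sum_{i,j,k}w^k_{ij}(F^n_i-F^{n+k}_j)=\sum_{i,j,k}w^k_{ij}(F^n_j-F^{n+k}_j)=P^{n+1}-P^n,\qquad P^n=\sum_{i,j,k}w^k_{ij}\Big(\frac{1-z^k}{z-1}F_j\Big)^n.\tag{12}$$

Thus $P^n$ is a combination of the stage energies of steps $n-r,\dots,n+r-1$. Its coefficients add up to $\nu=-\sum kw^k_{ij}$. Balance also gives

$$\mathbf 1^T\widetilde{\mathbf A}_w(1)=\nu\,\mathbf b^T.\tag{13}$$

Under Condition WPD we have $\nu=\mathbf 1^T\widetilde{\mathbf A}_w(1)\mathbf 1>0$, and we normalize the weights so that $\nu=1$.

A *perturbed solution* is defined like a numerical solution, except that a residual $\xi_i^n$ is added to the right side of the first equation in (6).

**Lemma 4.** *Assume Conditions SD and WPD. There are $c,C,\varepsilon_0>0$ and a form $Q^n$ as in Lemma 2 with the following property. If $\lambda\le\varepsilon_0$, then $E^n=P^n+Q^n$ satisfies*

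$$E^{n+1}-E^n\le-c\|\mathbf G^n\|^2+C\sum_{|m-n|\le r}\|\boldsymbol\xi^m\|^2,\tag{14}$$

$$|E^n-F^l_i|\le C\sum_{m=n-r}^{n+r-1}\left(\|\mathbf G^m\|^2+\|\boldsymbol\xi^m\|^2\right),\qquad n-r\le l<n+r,\tag{15}$$

*for every perturbed solution that contains the steps involved.*

**Proof.** Choose $c$ with $\operatorname{He}\widetilde{\mathbf A}_w\ge3c\mathbf I$, and let $\lambda\le\varepsilon_0\le1$. Apply (4) to each difference on the left of (12), and use (7) with the residuals added. Young's inequality gives

$$P^{n+1}-P^n\le-\langle\mathbf G^n,(\widetilde{\mathbf A}_w\mathbf G)^n\rangle+c\|\mathbf G^n\|^2+C\sum_{|m-n|\le r}\left(\varepsilon_0\|\mathbf G^m\|^2+\|\boldsymbol\xi^m\|^2\right).$$

Fix $\varepsilon_0$ with $C\varepsilon_0(2r+1)\le c$. Then the form

$$\langle\mathbf G^n,(\widetilde{\mathbf A}_w\mathbf G)^n\rangle-2c\|\mathbf G^n\|^2-C\varepsilon_0\sum_{|m-n|\le r}\|\mathbf G^m\|^2$$

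has a positive semidefinite symbol, and Lemma 2 yields (14). By (4), used in both directions, any two stage energies in the window differ by at most the right side of (15). Since $\nu=1$, this proves (15). □

## 4. Solvability and energy stability

Inequality (14) does not yet give stability, because $Q^n$ may be negative and $E^n$ could tend to $-\infty$. We exclude this and prove solvability in a single argument.

**Theorem 5** (*Solvability and Dissipation Bound*)**.** *Assume Conditions SD and WPD. There is $\varepsilon>0$, depending only on the method, with the following property. If $F$ is $\lambda$-semiconvex and bounded below and $\lambda\Delta t\le\varepsilon$, then the stage equations have a solution for every $\Phi^n$, and every numerical solution satisfies (10).*

**Proof.** We may assume $\inf F=0$. For a number $\mu_0$ chosen below, take $\varepsilon\le\min\{\varepsilon_0/2,1/(2\mu_0)\}$. We prove that, for $0\le\mu\le\mu_0$, every finite perturbed solution for the energy $F^\mu$ satisfies

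$$\sum_n\|\mathbf G^n\|^2\le C_0\Big(F^\mu(\Phi^0)+\sum_n\|\boldsymbol\xi^n\|^2\Big).\tag{16}$$

*Step 1: square summable solutions.* Consider an infinite perturbed solution for $F^\mu$ with $\mathbf G$ and $\boldsymbol\xi$ square summable. Let $\Psi$ minimize $F^\mu+\frac12\|\cdot-\Phi^0\|^2$. Then $\Gamma=\Phi^0-\Psi$ belongs to $\partial F^\mu(\Psi)$, and

$$F^\mu(\Psi)+\tfrac12\|\Gamma\|^2\le F^\mu(\Phi^0).$$

Extend the solution to $-2r\le n<0$ by $\Phi^n_i=\Psi$, $G^n_i=\Gamma$ and $\Phi^n=\Phi^0-n\Gamma$. The new residuals are bounded by $C\|\Gamma\|$. By (15), $E^{-r}\le CF^\mu(\Phi^0)$ and $\liminf E^n\ge0$. Summing (14) over $n\ge-r$ gives (16) with a constant $C_1$ that depends only on the method. Set $C_0=\max\{C_1,2s\}$.

*Step 2: the case $\mu=\mu_0$.* Put $g=\operatorname{grad}F^{\mu_0}(\Phi^n)$. By Lemma 1, $\|\mathbf G^n-\mathbf 1g\|\le C\mu_0^{-1}(\|\mathbf G^n\|+\|\boldsymbol\xi^n\|)$. Since $\mathbf b^T\mathbf 1=1$, a sufficiently large $\mu_0>\|\mathbf A\|$, depending only on the method, gives

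$$F^{\mu_0}(\Phi^{n+1})-F^{\mu_0}(\Phi^n)\le-\langle g,\mathbf b^T\mathbf G^n\rangle+\frac{\|\mathbf b^T\mathbf G^n\|^2}{2\mu_0}\le-\frac1{2s}\|\mathbf G^n\|^2+\|\boldsymbol\xi^n\|^2.$$

Summation proves (16) for $\mu_0$.

*Step 3: continuation.* Suppose that (16) holds on $[\mu_1,\mu_0]$. Let $\delta=1/(2\sqrt{C_0})$, $\mu_2=\max\{0,\mu_1-\delta\}$ and $\mu\in[\mu_2,\mu_1]$. By (5), a perturbed solution for $F^\mu$ becomes one for $F^{\mu_1}$ when $(\mu_1-\mu)G_i^n$ is added to each stage and each residual. Hence

$$\sum\|\mathbf G^n\|^2\le C_0\Big(F^\mu(\Phi^0)+2\sum\|\boldsymbol\xi^n\|^2+2\delta^2\sum\|\mathbf G^n\|^2\Big).$$

So (16) holds on $[\mu_2,\mu_0]$ with $4C_0$ in place of $C_0$.

For one unperturbed step, this bounds all solutions of the stage equations uniformly in $\mu\in[\mu_2,\mu_0]$. At $\mu_0$ these are the fixed point equations of a contraction, so their Brouwer degree on a large ball is one. Homotopy invariance gives a solution for every positive $\mu$ in the interval. If $\mu_2=0$, a solution for $\mu=0$ follows from compactness, (5) and the closedness of $\partial F$.

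Every finite perturbed solution for $F^\mu$ can therefore be continued indefinitely with zero residuals. The bound with $4C_0$ makes the continuation square summable, so Step 1 restores the constant $C_0$. After finitely many repetitions we reach $\mu=0$. □

We also need a local form of (10). Let $m$ be the least value of $F$ at $\Phi^0$ and the stages of the first $N$ steps. These steps are also a numerical solution for the $\lambda$-semiconvex energy $\max\{F,m\}$. With $\Sigma=\sum_{n<N}\|\mathbf G^n\|^2$, Theorem 5 and (4) give

$$\Sigma\le C_0\left(F(\Phi^0)-m\right)\le C\left(\|\partial F(\Phi^0)\|\sqrt{N\Sigma}+\lambda N\Sigma\right).$$

Thus, whenever $\lambda N$ is below a constant depending on the method,

$$\sum_{n<N}\|\mathbf G^n\|^2\le CN\|\partial F(\Phi^0)\|^2.\tag{17}$$

We decrease $\varepsilon$ so that (17) applies to $N=2r$.

**Theorem 6** (*Modified Energy*)**.** *Under the assumptions of Theorem 5, there is a function $F_{\Delta t}\ge\inf F$ such that every step satisfies*

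$$F_{\Delta t}(\Phi^{n+1})+c\,\Delta t\|\mathbf G^n\|^2\le F_{\Delta t}(\Phi^n),\tag{18}$$

*and $|F_{\Delta t}(\Phi)-F(\Phi)|\le C\Delta t\|\partial F(\Phi)\|^2$ for all $\Phi$. If $F$ is coercive, so is $F_{\Delta t}$.*

**Proof.** Along an infinite numerical solution, put

$$\mathcal E^n=E^{n+r}+c\sum_{m=n}^{n+r-1}\|\mathbf G^m\|^2.$$

This involves only the steps $n,\dots,n+2r-1$, and (14) gives $\mathcal E^{n+1}\le\mathcal E^n-c\|\mathbf G^n\|^2$. Define $F_{\Delta t}(\Phi)$ as the supremum of $\mathcal E^0$ over all infinite numerical solutions with $\Phi^0=\Phi$. By (15), (4) and (17),

$$|\mathcal E^0-F(\Phi)|\le C\|\partial F(\Phi)\|^2.$$

Any step from $\Phi^0$ to $\Phi^1$ can be followed by any solution starting at $\Phi^1$. Taking the supremum over the latter proves (18).

Theorem 5 and (15) give $\liminf\mathcal E^n\ge\inf F$. Therefore $\mathcal E^0\ge\inf F+c\sum_{n\ge0}\|\mathbf G^n\|^2$, which proves the lower bound. It also shows that $\sum\|\mathbf G^n\|^2$ is bounded on each sublevel set of $F_{\Delta t}$. On such a set $F(\Phi_1^0)$ is bounded by (15), and $\Phi^0-\Phi^0_1$ is bounded by (6). This proves coercivity. □

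Inequality (18) contains (iii) and (iv) of (3). Hence (d) implies both (a) and (c).

## 5. Necessity of the weighted positive definite condition

### 5.1. Stationary patterns

A *stationary pattern* is a solution of (6) for $n\in\mathbb Z$ in a real Hilbert space, with $\Phi^0=0$, that has two properties. First, $G^n_i=U^nG^0_i$ for an orthogonal operator $U$, and $\mathbf G^0\ne0$. Second, there are numbers $f_1,\dots,f_s$ such that, with $f_{(n,i)}=f_i$,

$$D_{pq}:=f_q-f_p-\langle G_p,\Phi_q-\Phi_p\rangle\ge0\quad\text{for all }p,q.\tag{19}$$

Such a pattern behaves like a numerical solution for a convex energy that never loses energy. The affine isometry $Tx=Ux+\Phi^1$ maps $\Phi^n$ to $\Phi^{n+1}$ and $\Phi_p$ to $\Phi_{p+1}$. Under Condition SD we have $G=\mathcal H\Phi$, so the stages do not all coincide.

**Lemma 7.** *If Condition WPD fails, there is a stationary pattern.*

**Proof.** Consider the real Banach space of continuous Hermitian matrix functions on $|z|=1$. The functions $\operatorname{He}\widetilde{\mathbf A}_w$ form a convex cone that is disjoint from the open cone of positive definite functions. By the Hahn–Banach theorem, some continuous functional $\ell$ is nonpositive on the first cone and positive on the second.

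On row vectors of real Laurent polynomials, define $\langle\mathbf u,\mathbf v\rangle=\ell(\operatorname{He}(\mathbf u^*\mathbf v))$. This form is symmetric and positive semidefinite. Factoring out its null vectors and completing, we obtain a Hilbert space on which multiplication by $z$ is an orthogonal operator $U$.

Let $G^n_i=z^n\mathbf e_i^T$, and define the values and stages by (6) with $\Phi^0=0$. Then $\|\mathbf G^0\|^2=\ell(\mathbf I)>0$. With $\gamma^k_{ij}=\langle G^0_i,\Phi^k_j-\Phi^0_i\rangle$, (7) and (9) give

$$\sum w^k_{ij}\gamma^k_{ij}=\ell(\operatorname{He}\widetilde{\mathbf A}_w)\le0\quad\text{for all balanced }w.$$

Regard $\gamma^k_{ij}$ as the length of an edge from $i$ to $j$. A closed walk defines balanced weights, so its length is nonpositive. The supremum $f_j$ of the lengths of all walks from $1$ to $j$ is therefore at most $-\gamma^0_{j1}$. It satisfies $f_j\ge f_i+\gamma^k_{ij}$, which is (19). □

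A pattern rules out (c) and (e). On the span of the gradients of its first $N$ steps, define

$$F(x)=\max\Big\{\min_if_i,\ \max_{0\le n<N,\ i}\big(f_i+\langle G_i^n,x-\Phi_i^n\rangle\big)\Big\}.$$

By (19), these steps are a numerical solution for the convex energy $F$, whose Lipschitz constant is at most $\|\mathbf G^0\|$. Hence $F(\Phi^0)-\inf F$ and $\|\partial F(\Phi^0)\|$ are bounded independently of $N$. But $\sum_{n<N}\|\mathbf G^n\|^2=N\|\mathbf G^0\|^2$, which contradicts (10). It also contradicts (11), because the exact flow satisfies $\sum\|u(n+1)-u(n)\|^2\le F(\Phi^0)-\inf F$.

### 5.2. Spurious cycles

**Theorem 8** (*Spurious Cycles*)**.** *Suppose that Condition SD holds and Condition WPD fails. For every $\varepsilon>0$ there are $M$ and a coercive $\varepsilon$-semiconvex $F\in C^\infty(\mathbb R^M)$ for which the method with $\Delta t=1$ has a spurious cycle.*

**Proof.** Take a stationary pattern. Constants in this proof may depend on it. For a sequence of stages $X$, put

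$$S_{pq}(X)=f_q-f_p-\langle(\mathcal HX)_p,X_q-X_p\rangle+\frac\varepsilon2\|X_q-X_p\|^2.$$

Then $S_{pq}(\Phi)\ge\frac\varepsilon2\|\Phi_q-\Phi_p\|^2$. We use this margin to close the pattern up. The margin vanishes where stages meet, so we must preserve exact coincidences and separate near ones.

Write $p\sim q$ if $\Phi_p=\Phi_q$. This relation is shift invariant, and by (19) it implies $f_p=f_q$. Call a stage $i$ *periodic* if $(k,i)\sim(0,i)$ for some $k\ne0$, and *free* otherwise. Equivalent indices are of the same type.

Choose a base point on each of the finitely many $T$-orbits of free stages. For a free index $p$, let $t_p$ be the unique integer for which $T^{-t_p}\Phi_p$ is a base point. For a periodic index $p=(n,i)$, put $t_p=n$. Then $t_{p+1}=t_p+1$, and $t_p=t_q$ for equivalent free indices.

We shall construct, for arbitrarily large $N$, an $N$-periodic sequence $X$ such that

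$$X_p=X_q\ \text{ if }p\sim q,\qquad S_{pq}(X)>0\ \text{ if }p\not\sim q\text{ and }|t_q-t_p|\le N/2.\tag{20}$$

Pairs $(p,q)$ are counted up to a simultaneous shift.

*Case 1: all stages are free.* Complexify the Hilbert space and use the real part of its inner product. Let $\varphi_N$ be a Borel function sending each point of the unit circle to a nearest $N$th root of unity other than $1$. By the spectral theorem, $U_N=\varphi_N(U)$ is unitary and

$$\|U_N-U\|\le2\pi/N,\qquad I+U_N+\dots+U_N^{N-1}=0.$$

Hence $T_Nx=U_Nx+\Phi^1$ satisfies $T_N^N=I$. For $0<\eta\le1$, define

$$X_p=\Big(T_N^{t_p}T^{-t_p}\Phi_p,\ \ \frac{\eta N}{2\pi\mathrm i}\big(e^{2\pi\mathrm it_p/N}-1\big)\Big).$$

This sequence is $N$-periodic and respects $\sim$. The shift acts on it by an affine isometry, so $S_{pq}(X)$ is shift invariant.

Uniformly in $N$, we have $\|X_q-X_p\|\le C(1+|t_q-t_p|)$. By (8), $\mathcal HX$ is uniformly bounded. Hence there is $d_0$, independent of $N$, such that $S_{pq}(X)>0$ whenever $\|X_q-X_p\|\ge d_0$.

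For fixed $p$, we have $X_p\to(\Phi_p,\eta t_p)$ as $N\to\infty$. Dominated convergence in (8) gives

$$S_{pq}(X)\to S_{pq}(\Phi)+\eta^2\Big[\frac\varepsilon2(t_q-t_p)^2-(\mathcal Ht)_p(t_q-t_p)\Big].$$

The bracket is negative for only finitely many pairs. Fix $\eta$ so small that the limit is positive for all $p\not\sim q$.

If $|t_q-t_p|\le N/2$, the second component gives $\|X_q-X_p\|\ge2\eta|t_q-t_p|/\pi$. The pairs in this range at distance less than $d_0$ therefore lie in a finite set independent of $N$. So (20) holds for large $N$.

*Case 2: some stage is periodic.* The centroid of a finite orbit is fixed by $T$. Taking it as the origin, we have $T=U$. Let $k_*$ be a common period of the periodic stages. Write $x=\bar x+\tilde x$, where $\bar x$ is the orthogonal projection onto $\ker(U^{k_*}-I)$. The norm $\|\tilde\Phi^n_i\|$ does not depend on $n$, and it vanishes exactly for the periodic stages.

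Average (19) over $q,q+k_*,q+2k_*,\dots$. By the mean ergodic theorem, (19) remains true with $\bar\Phi_q$ in place of $\Phi_q$. Taking convex combinations, we get

$$f_q-f_p\ge\langle G_p,\bar\Phi_q+\rho\tilde\Phi_q-\Phi_p\rangle\qquad(0\le\rho\le1).\tag{21}$$

Fix a smooth $\chi\ge0$, supported in $[0,1]$, with unit norm in $L^2(\mathbb R)$. For $L\ge1$, let $\chi_p=\chi(\cdot-t_p/L)$ and $\rho_{pq}=\langle\chi_p,\chi_q\rangle\in[0,1]$. Then

$$\|\chi_q-\chi_p\|\le C|t_q-t_p|/L,\qquad1-\rho_{pq}\ge c\min\{1,|t_q-t_p|^2/L^2\}.$$

Put $V_p=\tilde\Phi_p\otimes\chi_p$ and $W_p=(\bar\Phi_p,V_p)$. This sequence respects $\sim$. By (8),

$$(\mathcal HW)_p=(\bar G_p,\ \tilde G_p\otimes\chi_p)+O(1/L)$$

uniformly in $p$. With $d_{pq}=\|W_q-W_p\|$, inequality (21) for $\rho=\rho_{pq}$ gives

$$S_{pq}(W)\ge\frac\varepsilon2d_{pq}^2-\frac CLd_{pq}.\tag{22}$$

We claim that $L\inf_{p\not\sim q}d_{pq}\to\infty$ as $L\to\infty$. If both indices are periodic, $d_{pq}=\|\Phi_q-\Phi_p\|$ takes finitely many positive values. Otherwise,

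$$d_{pq}^2\ge\rho_{pq}\|\Phi_q-\Phi_p\|^2+(1-\rho_{pq})\big(\|\tilde\Phi_p\|^2+\|\tilde\Phi_q\|^2\big),$$

and the last factor has a positive lower bound. For any $J$, the pairs with $|t_q-t_p|\ge J$ thus have $L^2d_{pq}^2\ge c\min\{L^2,J^2\}$. For the finitely many other pairs, $d_{pq}$ has a positive lower bound independent of $L$. Since $J$ is arbitrary, the claim follows. By (22), we can fix $L$ with $\inf_{p\not\sim q}S_{pq}(W)>0$.

The inner products $\langle V_p,V_q\rangle$ are shift invariant and vanish for $|t_q-t_p|\ge L$. Let $N$ be a large multiple of $k_*$. The kernel $\sum_{l\in\mathbb Z}\langle V_p,V_{q+lN}\rangle$ is $N$-periodic in each index. It is positive semidefinite, being the limit of the Gram kernels of $m^{-1/2}\sum_{l=1}^mV_{p+lN}$. Hence it is the Gram kernel of an $N$-periodic sequence $V'$, which respects $\sim$ and has $\|V'_p\|=\|V_p\|$.

Set $X_p=(\bar\Phi_p,V'_p)$, and let $|t_q-t_p|\le N/2$. Passing from $V$ to $V'$ leaves the inner products among the indices $p,q,p'$ unchanged whenever $|t_{p'}-t_p|<N/2-L$. The other indices $p'$ have exponentially small total weight in (8). Thus $S_{pq}(X)-S_{pq}(W)\to0$ uniformly over these pairs as $N\to\infty$, which proves (20).

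*Construction of the energy.* By periodicity and (20), every pair satisfies either $S_{pq}(X)>0$, or $X_p=X_q$ and $f_p=f_q$. The sequence $X$ is not constant for large $N$, since some pair has both $S_{pq}(X)>0$ and $S_{qp}(X)>0$. Its values span a finite dimensional space, which we take as $\mathbb R^M$.

For small $\delta>0$, define the $N$-periodic sequences

$$X'=(I-\delta\mathcal H)^{-1}X,\qquad G'=\mathcal HX',\qquad f'_p=f_p+\frac\delta2\|G_p'\|^2,$$

so that $X'=X+\delta G'$. Put

$$\pi_p(x)=f'_p+\langle G'_p,x-X'_p\rangle-\frac\varepsilon2\|x-X_p'\|^2.$$

If $S_{pq}(X)>0$, then $\pi_p(X'_q)<f'_q$ for small $\delta$. If $X_p=X_q$ and $f_p=f_q$, then

$$f'_q-\pi_p(X'_q)\ge\frac\delta2\|G'_q-G'_p\|^2.$$

In all cases, either $\pi_p(X_q')<\pi_q(X'_q)$ or $\pi_p$ and $\pi_q$ are the same function.

For a large constant $B$, the function $\max\{\|x\|^2-B,\ \max_p\pi_p(x)\}$ is therefore coercive, $\varepsilon$-semiconvex and equal to $\pi_q$ near each $X'_q$. Convolve it with a smooth radial probability density of small support. The result is a coercive $\varepsilon$-semiconvex $F\in C^\infty$ with $\operatorname{grad}F(X'_q)=G'_q$. By Section 2.2, $X'$ is the stage sequence of a periodic numerical solution. It is not constant, so $G'\ne0$. □

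This proves (b)⇒(d).

## 6. Error estimate for convex problems

Assume Conditions SD and WPD, and let all $b_i>0$. We first construct new weights with $\nu=0$, for which the total energy drop disappears from the estimate. Write $\hat{\mathbf g}=\mathbf g-\mathbf 1\mathbf b^T\mathbf g$.

**Lemma 9.** *For every sufficiently large $N$, there are balanced weights $w'$ with $\nu=0$, positive for all $i,j$ and $|k|\le N$, such that for some $c>0$*

$$\operatorname{Re}\,\mathbf g^*\widetilde{\mathbf A}_{w'}(z)\mathbf g\ge c\left(|\hat{\mathbf g}|^2+|z-1|^2|\mathbf g|^2\right)\qquad(|z|=1,\ \mathbf g\in\mathbb C^s).\tag{23}$$

**Proof.** Let $w$ be the normalized weights of Condition WPD, and fix $\kappa>\max_i|(\widetilde{\mathbf A}_w(1)\mathbf 1)_i|/b_i$. Put

$$\mathbf B(z)=\widetilde{\mathbf A}_w(z)+\frac{\kappa(2N+1)}{N^2}\left(\operatorname{diag}(\mathbf b)-\mathbf b\mathbf b^T\right)\mathbf A,\qquad\boldsymbol\omega=\mathbf B(1)\mathbf 1.$$

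For large $N$, we have $|\omega_i|<\kappa b_i$ and $\operatorname{He}\mathbf B(z)\ge c_0\mathbf I$, with $c_0>0$ independent of $N$. By (13), $\mathbf 1^T\mathbf B(1)=\mathbf b^T$ and $\mathbf 1^T\boldsymbol\omega=1$. Define

$$\phi=\sum_{|k|\le N}\frac{N-|k|}{N^2}z^k,\qquad\psi=\frac\kappa{N^2}\sum_{|k|\le N}(1-z^k),\qquad\sum_ko_kz^k=\frac{z-z^{-1}}2\,\phi.$$

Then $|o_k|\le N^{-2}$, $\sum o_k=0$ and $\sum ko_k=1$. The weights

$$v^k_{ij}=(\kappa b_iN^{-2}+\omega_io_k)\,b_j,\qquad|k|\le N,$$

are therefore positive and balanced, and $w'=w+v$ has $\nu=0$. Substitution into (9) gives

$$\widetilde{\mathbf A}_{w'}=(1-\phi)\mathbf B+\phi\,\mathbf C+\psi\,\mathbf b\mathbf b^T\mathbf K,\qquad\mathbf C=\mathbf B-\frac{z-z^{-1}}2\,\boldsymbol\omega\mathbf b^T\mathbf K.\tag{24}$$

The matrix $\mathbf C(1)=\mathbf B(1)-\boldsymbol\omega\mathbf b^T$ annihilates $\mathbf 1$ on both sides. Since $\mathbf b^T\hat{\mathbf g}=0$, we get $\mathbf g^*\mathbf C(1)\mathbf g=\hat{\mathbf g}^*\mathbf B(1)\hat{\mathbf g}$. Moreover, $\mathbf C$ is a real Laurent polynomial whose degree and coefficients are bounded independently of $N$. Hence $\mathbf C(z)-\mathbf C(1)=O(|z-1|)$ and $\operatorname{Re}\mathbf 1^T\mathbf C(z)\mathbf 1=O(|z-1|^2)$. Young's inequality yields

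$$\operatorname{Re}\,\mathbf g^*\mathbf C(z)\mathbf g\ge\frac{c_0}2|\hat{\mathbf g}|^2-C|z-1|^2|\mathbf g|^2.$$

Also, $\operatorname{He}(\mathbf b\mathbf b^T\mathbf K)$ is bounded, because $\operatorname{Re}(z-1)^{-1}=-1/2$.

Let $\sigma=\min\{1,N^2|z-1|^2\}$. The normalized Fejér kernel $\phi=|z^N-1|^2/(N^2|z-1|^2)$ and the real function $\psi$ satisfy

$$0\le\phi\le1,\qquad1-\phi\ge c\sigma,\qquad\phi|z-1|^2\le4\sigma/N^2,\qquad0\le\psi\le C\sigma/N.$$

The negative contributions in (24) are thus $O(1/N)(1-\phi)|\mathbf g|^2$. For large $N$, the left side of (23) is at least $\frac{c_0}2\big((1-\phi)|\mathbf g|^2+\phi|\hat{\mathbf g}|^2\big)$. This implies (23), since $|\hat{\mathbf g}|\le C|\mathbf g|$ and $|z-1|^2\le4\sigma$. □

**Proof of (d)⇒(e).** Let $F$ be convex and bounded below, and put $a=\|\partial F(\Phi^0)\|$. By Theorem 5 we may assume that the numerical solution is infinite, and $\mathbf G^n\to0$. Define $D_{pq}\ge0$ as in (19), now with $f_p=F(\Phi_p)$. Choose $k_0\in\mathbb Z$ and $\theta\in[0,1)$ with $k_0+\theta+c_1=1$, and take $N\ge|k_0|+1$ in Lemma 9.

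Applying (12), (7) and Lemma 2 to the weights $w'$ gives

$$\sum_{i,j,k}(w')^k_{ij}D_{(n,i),(n+k,j)}+c\left(\|\hat{\mathbf G}^n\|^2+\|\mathbf G^{n+1}-\mathbf G^n\|^2\right)\le Z^n-Z^{n+1}\tag{25}$$

for all $n$ beyond a fixed index, where $Z^n$ is the corresponding sum $P^n+Q^n$. Since $\nu=0$, only differences of stage energies occur in $Z^n$. As in (15), $|Z^n|$ is then bounded by $C\sum\|\mathbf G^m\|^2$ over a fixed window around $n$. Thus $Z^n\to0$, and by (17) the left sides of (25) add up to at most $Ca^2$.

Set $\Theta^n=(1-\theta)\Phi_1^{n+k_0}+\theta\Phi_1^{n+k_0+1}$. By the choice of $k_0$ and $\theta$, the difference $\Theta^n-\Phi^{n+1}$ is a combination of nearby gradients with coefficient sum zero. Hence, for an index $n_0$ depending only on the method,

$$\sum_{n\ge n_0}\left(\|\Theta^n-\Phi^{n+1}\|^2+\beta^n\right)\le Ca^2,\tag{26}$$

where $\beta^n=\sum_ib_i\big((1-\theta)D_{(n,i),(n+k_0,1)}+\theta D_{(n,i),(n+k_0+1,1)}\big)$.

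Write $u^n=u(n)$. Convexity and $b_i>0$ give

$$\langle\Phi^{n+1}-\Phi^n,\Theta^n-u^{n+1}\rangle=\sum_ib_i\langle G_i^n,u^{n+1}-\Theta^n\rangle\le F(u^{n+1})-F(\Theta^n)+\beta^n.\tag{27}$$

The exact flow is Lipschitz continuous, the function $y(t)=\|\partial F(u(t))\|^2$ is nonincreasing, and $\|u'\|^2=-\frac d{dt}F(u)=y$ almost everywhere [23, Chapter III]. Integrating $\langle-u',\Theta^n-u\rangle\le F(\Theta^n)-F(u)$ over $[n,n+1]$, we obtain

$$\begin{aligned}
-\langle u^{n+1}-u^n,\Theta^n-u^{n+1}\rangle&\le F(\Theta^n)-\int_n^{n+1}F(u)\,dt+\tfrac12\|u^{n+1}-u^n\|^2\\
&\le F(\Theta^n)-F(u^{n+1})+\int_0^1\left(\tfrac12-t\right)y(n+t)\,dt.
\end{aligned}\tag{28}$$

The last integral is at most $(y(n)-y(n+1))/8$. Add (27) and (28). With $e^n=\Phi^n-u^n$, Young's inequality gives

$$\tfrac12\|e^{n+1}\|^2-\tfrac12\|e^n\|^2+\tfrac14\|e^{n+1}-e^n\|^2\le\|\Theta^n-\Phi^{n+1}\|^2+\beta^n+\tfrac18\big(y(n)-y(n+1)\big).$$

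For $n\le n_0$, (17) and $\|u'\|\le a$ give $\|e^n\|+\|\mathbf G^n\|\le Ca$. Summing from $n_0$ and using (26), we find

$$\sup_n\|e^n\|^2+\sum_n\|e^{n+1}-e^n\|^2\le Ca^2.$$

Finally, $G^n_i+u^{n+1}-u^n=\hat G_i^n-(e^{n+1}-e^n)$, and $\sum\|\hat{\mathbf G}^n\|^2\le Ca^2$ by (25) and (17). This proves (11) and completes the proof of Theorem 3. □

## 7. Examples

### 7.1. Two L-stable diagonally implicit methods

Alexander's stiffly accurate third-order method [24] has, to five decimals,

$$\mathbf A=\begin{pmatrix}0.43587&0&0\\0.28207&0.43587&0\\1.20850&-0.64436&0.43587\end{pmatrix}.$$

It is not algebraically stable, since $b_2<0$. It also violates Condition PD of [1], since $|a_{32}-a_{22}|>2a_{22}$. However, the balanced weights $w^0_{12}=w^0_{21}=w^0_{31}=w^{-1}_{13}=1$ give the constant matrix

$$\operatorname{He}\widetilde{\mathbf A}_w\approx\begin{pmatrix}0.5897&-0.2948&0.3863\\-0.2948&0.4359&-0.3222\\0.3863&-0.3222&0.4359\end{pmatrix}.$$

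Its leading principal minors are $0.590$, $0.170$ and $0.021$ to three decimals. The method is therefore uniformly gradient stable.

The stiffly accurate fourth-order method of Hairer and Wanner [25, Section IV.6] has

$$\mathbf A=\begin{pmatrix}\frac14&&&&\\[2pt]\frac12&\frac14&&&\\[2pt]\frac{17}{50}&-\frac1{25}&\frac14&&\\[2pt]\frac{371}{1360}&-\frac{137}{2720}&\frac{15}{544}&\frac14&\\[2pt]\frac{25}{24}&-\frac{49}{48}&\frac{125}{16}&-\frac{85}{12}&\frac14\end{pmatrix}.$$

Take $M=1$, $\Delta t=1$, $\Phi^0=0$ and $\mathbf G=(163,139,139,163,163)^T$. Then $\mathbf b^T\mathbf G=0$, and the stages are

$$-40.75,\quad-116.25,\quad-84.61,\quad-82.04\ldots,\quad0.$$

Let $F$ be smooth, convex and coercive, with $F'=139$ on $[-117,-84]$ and $F'=163$ on $[-83,0]$. The numerical solution stays at $0$ although $F'(0)=163$. So this method is not uniformly gradient stable, and no choice of weights satisfies Condition WPD. Spurious equilibria for general vector fields are studied in [26].

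### 7.2. Comparison to algebraically stable methods

Suppose that Condition SD holds, all $b_i>0$, and the matrix $(b_ia_{ij}+b_ja_{ji}-b_ib_j)$ is positive semidefinite. We show that there is no stationary pattern, so that Condition WPD holds by Lemma 7.

Algebraic stability gives, for every point $x$,

$$\tfrac12\|\Phi^{n+1}-x\|^2-\tfrac12\|\Phi^n-x\|^2\le\sum_ib_i\langle G^n_i,x-\Phi^n_i\rangle.$$

For a pattern, the function $\varphi(n)=\frac12\sum_jb_j\|\Phi^n-\Phi_j^0\|^2$ thus satisfies

$$\varphi(n+1)-\varphi(n)\le-\sum_{i,j}b_ib_jD_{(n,i),(0,j)}\le0.$$

The forward orbit is bounded, so $T$ has a fixed point, namely a weak limit of Cesàro means. By the mean ergodic theorem, the Cesàro limits of $\varphi$ at $+\infty$ and $-\infty$ agree. The monotone function $\varphi$ is therefore constant, and all $D_{pq}$ vanish.

It follows that $\langle G_p,\Phi_q-\Phi_{q'}\rangle=f_q-f_{q'}$ for every $p$. This common value is zero, because $N^{-1}\sum_{0\le n<N}\mathbf b^T\mathbf G^n=(\Phi^0-\Phi^N)/N\to0$. By (8), each $G_p$ is then orthogonal to itself, which contradicts $\mathbf G^0\ne0$.

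In particular, the error estimate (11) holds for the Radau IA, Radau IIA and Lobatto IIIC methods with any number of stages.

**Remark 3.** The modified energy in Theorem 6 cannot in general be replaced by $F$. For a Radau IA method, choose $\max_ic_i<\Phi^0<1$, $\Delta t=1$ and $F(x)=x+B\min\{x,0\}^2$. All stages are positive and $\Phi^1=\Phi^0-1<0$. Hence $F(\Phi^1)>F(\Phi^0)$ for large $B$.

**Remark 4.** For fixed weights, (9) is linear in the Butcher coefficients. By Theorem 3, uniform gradient stability is thus an open property among methods satisfying Condition SD. It survives any sufficiently accurate rounding of the coefficients that keeps $\mathbf b^T\mathbf 1=1$.

## 8. Conclusions

We characterized uniform gradient stability for consistent RK methods with invertible $\mathbf A$ and $|R(\infty)|<1$. For these methods, a weighted positive definite condition is equivalent to the existence of a modified energy, to the absence of spurious cycles for small $\lambda\Delta t$, and to a dissipation bound for convex energies. Convex problems therefore decide the stability of a method for all semiconvex ones. With positive quadrature weights, the same condition is equivalent to convergence in the sense of (11).

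The theorem does not cover variable steps, singular coefficient matrices, or the case $|R(\infty)|=1$, which includes the Gauss methods. We also give no bound on the range $r$ of the weights, or on the period and dimension of the cycles.
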